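# The Fienberg Problem Revisited: How Many Verifiers Are Needed, and How Picky Must They Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork and Ullman showed that an analyst's choice of statistic, made from raw data, can be released with differential privacy once $O(\log(1/\delta)/\varepsilon)$ "picky" verifiers have checked it. We give a protocol that also calls the analyst once, but tolerates verifiers who err, needs no majority, and consults fewer people. Suppose each person reads $m$ of the $n$ records, and put $\kappa=m\ln(1/\delta)/(\varepsilon n)$. Suppose the verifiers accept the analyst's choice with probability $p$ and, on every dataset, accept rarely chosen outcomes with probability at most a known $u\ge 2m/(\varepsilon n)$. For $\varepsilon\le1$, negligible $\delta$, $\kappa=o(p)$, and $p$ and $u/p$ bounded away from 1,
$$(1+o(1))\,\frac{\ln(1/\delta)}{\mathrm{KL}(p\,\|\,u+\kappa)}$$
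verifications suffice. Over infinite domains, no protocol that calls the analyst once does better, even in the leading constant. For such domains, constant $p<1$ and small $\delta$, we also show that the sample overhead of Sample and Aggregate is necessary, and we determine up to constants the expected number of analyst calls needed to make up for lenient verifiers.

*Key words and phrases:* differential privacy, Sample and Aggregate, sequential testing, query complexity.

## 1. Introduction

Differential privacy [6] limits what a published analysis can reveal about any one person. Its guarantee must cover every step that depends on the data, including the decision of what to compute. When a human makes that decision after reading raw records, the decision itself may be disclosive. Dwork and Ullman [7] named the task of protecting it the *Fienberg problem*. Since human attention is scarce, we ask: *how few people must look at the data before a choice can be published safely, and what must we assume about them?*

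The main theorem of [7] concerns their Lazy-Fienberg Protocol. The analyst, Fienberg, proposes an outcome from one slice of the data, and $k\ge C\log(1/\delta)/\varepsilon$ verifiers check it on other slices. The verifiers must be *picky*, accepting only what Fienberg would have chosen from their own slice. The protocol is $(C\varepsilon,C\delta)$-differentially private, and it is useful when more than two thirds of the verifiers agree. Its authors ask whether the cost in samples and human effort can be avoided, and whether pickiness is necessary.

Later work on black-box functions has concentrated on saving samples. Linder, Raskhodnikova, Smith and Steinke [11] replace the multiplicative overhead of Sample and Aggregate [13] by an additive one, using exponentially many evaluations. Steinke and Steinke [15] interpolate between the two. Monotone and high-dimensional statistics are treated in [4] and [1]. The cheapest point on the trade-off of [15] still makes at least on the order of $\log(1/\delta)/\varepsilon$ evaluations, while the query lower bounds of [4, 15] reduce to a constant once there are enough data for Sample and Aggregate. We close this gap for the problem of selecting an outcome.

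**The Model.** A dataset is $x\in\mathcal U^n$, and the outcomes form a countable set $\mathcal T$. A *team* consists of an analyst $\mathcal F:\mathcal U^{m_0}\to\mathcal T$ and verifiers $\mathcal V_1,\dots,\mathcal V_k:\mathcal U^m\times\mathcal T\to\{0,1\}$, where $m_0,m<n$. All may be randomized. As in [7], they do not communicate or remember earlier calls, and only the protocol's final output is published. Unless we say otherwise, $m_0=m$. We write $K=n/m$.

A *random slice* lists the records at a uniformly random sequence of distinct positions. Different slices are drawn independently and may overlap. For a random slice $y$ of the appropriate size, put
$$f(x,t)=\Pr[\mathcal F(y)=t],\qquad g(x,t)=\frac1k\sum_{j=1}^k\Pr[\mathcal V_j(y,t)=1].$$
We write $f(\mathcal D,t)$ and $g(\mathcal D,t)$ for the expectations over $x\sim\mathcal D^n$.

**Definition 1.1 (Soundness).** A team is *$(\theta,u)$-sound* if, for all $x\in\mathcal U^n$ and $t\in\mathcal T$, $f(x,t)<\theta$ implies $g(x,t)\le u$.

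A team is *picky* if $\mathcal F$ is deterministic and $\mathcal V_j(y,t)=1$ only when $\mathcal F(y)=t$. Picky teams have $g\le f$, so they are $(\theta,u)$-sound whenever $\theta\le u$. The same holds, for an arbitrary $\mathcal F$, if the verifiers are *clones* who rerun $\mathcal F$ and compare answers. Soundness is much weaker than pickiness. It allows verifiers to make mistakes, to accept several outcomes, and to read less data than Fienberg. It even allows some of them to accept everything.

**Our Results.** Throughout, $0<\varepsilon\le1$ and $0<\delta<1$. The lower bounds assume that $\mathcal U$ and $\mathcal T$ are infinite. Let
$$\phi(\zeta)=1+\frac{\ln(1/\zeta)}{\ln\big(\varepsilon K/\ln(1/\zeta)\big)}.$$

1. *A weaker assumption and fewer verifiers.* One call to Fienberg suffices for $(2m_0/(\varepsilon n),u)$-sound teams (Theorem 3.3). For picky teams with any constant rate of agreement and $K\ge C\log(1/\delta)/\varepsilon$, the protocol needs $O(\phi(\delta))$ verifiers (Corollary 3.4). This is always $O(\log(1/\delta))$, and it is a constant when $\varepsilon K=n^{\Omega(1)}$ and $\delta=n^{-O(1)}$.

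2. *Optimality.* In the regime stated in the abstract, the number of verifications is optimal up to a factor $1+o(1)$. In that regime we also find the asymptotically exact query complexity of privately releasing the majority answer of an arbitrary black box (Corollary 4.4).

3. *The sample overhead is necessary.* For a constant rate of agreement below 1 and small $\delta\le\varepsilon^2$, every protocol needs $n=\Omega(m\log(1/\delta)/\varepsilon)$, however many calls it makes (Theorem 4.2). This is consistent with [11, 15], whose savings concern functions that err very rarely.

4. *The price of leniency.* Fix constants $0<u<p<1$, and let $\theta\le\min\{u,\varepsilon/3\}$, $\delta\le\varepsilon^2/9$ and $K\ge C\log(1/\delta)/\varepsilon$. For $(\theta,u)$-sound teams, the optimal expected number of calls to Fienberg himself is $\Theta(\phi(\max\{\theta,\delta\}))$ (Theorem 5.1).

Several ingredients come from earlier work. We keep the propose-and-verify structure and the random abort of [7]. Our privacy proof separates rare proposals from common ones, as does that of Bindschaedler, Shokri and Gunter [3], whose test evaluates the output probabilities of a known generative model. Our stopping rule is a mixture test in the tradition of Wald [16] and Robbins [14], randomized by a two-outcome exponential mechanism [12]. Sampling is a well-known source of privacy [2, 10]. Indeed, for clones with agreement near 1, the order of magnitude in Corollary 3.4 can also be reached by subsampling Propose-Test-Release [5], and we claim no novelty for that special case. Our lower bounds use group privacy, like those of [4, 8, 11, 15], and add a thinning argument that counts calls.

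## 2. Technical Background

Two datasets are *adjacent* if they differ in one position. We write $\eta=e^\varepsilon-1\in[\varepsilon,2\varepsilon]$, and $\perp$ stands for "no output."

**Definition 2.1 (Differential Privacy [6]).** A protocol $\Pi$ is *$(\varepsilon,\delta)$-differentially private* for a given team if $\Pr[\Pi(x)\in S]\le e^\varepsilon\Pr[\Pi(x')\in S]+\delta$ for all adjacent $x,x'$ and all $S\subseteq\mathcal T\cup\{\perp\}$.

Iterating the definition gives *group privacy*: if $x$ and $x'$ differ in $d$ positions, then
$$\Pr[\Pi(x)\in S]\le e^{\varepsilon d}\Pr[\Pi(x')\in S]+(e^{\varepsilon d}-1)\delta/\eta.$$

Let $\mathrm{KL}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. We use the standard estimates
$$\mathrm{KL}(a\|b)\ge\frac{(a-b)^2}{2\max\{a,b\}},\qquad\text{and, for } b<a,\qquad a\ln\frac ab-a\le \mathrm{KL}(a\|b)\le a\ln\frac ab.\tag{2.1}$$
We also use Maclaurin's inequality: given $k$ nonnegative numbers with mean $\mu$, the product of a uniformly random $N$ of them has expectation at most $\mu^N$.

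**Theorem 2.2 (Hoeffding [9]).** *If $a<g(\mathcal D,t)$ and $x\sim\mathcal D^n$, then*
$$\Pr[g(x,t)\le a]\le\exp\big(-\lfloor K\rfloor\,\mathrm{KL}(a\|g(\mathcal D,t))\big).$$
*The same holds for $f$ when $m_0=m$.*

This is the Chernoff bound for U-statistics. It holds because $g(x,t)$ is an average, over permutations of $x$, of means of $\lfloor K\rfloor$ independent variables in $[0,1]$.

## 3. Lazier Fienberg

A given record reaches a given verifier with probability only $m/n$. When few verifiers are consulted, we can therefore let each verdict move the odds of publication by a large factor. The right factor depends on how popular the proposal is, which we do not know, so we try many factors at once.

### 3.1. Reviewing a Proposal

The review has parameters $\varepsilon_1,\ell,\gamma>0$ and $u\in[0,1)$. Put
$$B=\frac{\varepsilon_1n}{2m},\qquad v=u+\frac\ell B.$$
A *quorum* is a pair of integers $(N,c)$ with $1\le c\le N\le k$, $c/N>v$ and $N\cdot\mathrm{KL}(c/N\|v)\ge\ell$. There are at most $k^2$ quorums.

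**Lemma 3.1.** *For each quorum there is $\lambda=\lambda_{N,c}\in(0,B/N]$ with $(1+\lambda)^c\ge e^\ell(1+u\lambda)^N$.*

*Proof.* Let $p=c/N$ and
$$\psi(\lambda)=p\ln\frac{1+\lambda}{1+u\lambda}+(1-p)\ln\frac1{1+u\lambda}.$$
We need $\psi(\lambda)\ge\ell/N$. At $\lambda_1=(p-v)/(v-pu)>0$ we have
$$1+\lambda_1=\frac{p(1-u)}{v-pu},\qquad \frac{1+\lambda_1}{1+u\lambda_1}=\frac pv,\qquad\frac1{1+u\lambda_1}=\frac{v-pu}{v(1-u)}\ge\frac{1-p}{1-v}.$$
The last inequality is equivalent to $(p-v)(v-u)\ge0$. Hence $\psi(\lambda_1)\ge\mathrm{KL}(p\|v)\ge\ell/N$.

For $0<\lambda\le\lambda_1$, the inequality $\ln b\ge1-1/b$ gives
$$\psi(\lambda)\ge\lambda\Big(\frac{p(1-u)}{1+\lambda}-(1-p)u\Big)\ge\lambda(v-u)=\frac{\lambda\ell}B.$$
So $\lambda=\min\{\lambda_1,B/N\}$ works. ∎

The procedure $\mathrm{Review}(x,t)$ is as follows.

1. Put the verifiers in random order, and draw $Y$ uniformly from $[0,1]$.
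2. For $j=1,\dots,k$, ask the $j$th verifier about $t$ on a fresh random slice. Let $S_j$ be the number of acceptances so far, and let
$$W_j=\frac{e^{-\ell}}\gamma\sum_{\text{quorums }(N,c):\,N\le j}\frac{(1+\lambda_{N,c})^{S_N}}{(1+u\lambda_{N,c})^N}.$$
If $Y<W_j/(1+W_j)$, approve and stop.
3. If no round approves, reject.

Since $W_j$ is nondecreasing, we may imagine that all $k$ verdicts are collected. The probability of approval is then $a(x,t)=\mathbb E[W_k/(1+W_k)]$.

**Lemma 3.2.** *The following hold for arbitrary verifiers and every $t$.*

*(a) For adjacent $x,x'$, we have $a(x,t)\le e^{\varepsilon_1}a(x',t)$ and $1-a(x,t)\le e^{\varepsilon_1}(1-a(x',t))$.*

*(b) If $g(x,t)\le u$, then $a(x,t)\le k^2e^{-\ell}/\gamma$.*

*(c) If $v<p'<g(x,t)$ and $N$ is an integer with $\ell/\mathrm{KL}(p'\|v)\le N\le k$, then the review approves within $N$ rounds with probability at least $1-\gamma-e^{-N\,\mathrm{KL}(p'\|g(x,t))}$.*

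*Proof.* (a) Assume there is a quorum, since otherwise $a=0$. Let $i$ be the position where $x$ and $x'$ differ. We generate the verdicts in two stages. First obtain $k$ *reference* verdicts from slices conditioned to avoid $i$. Then put each round in a set $I$ independently with probability $m/n$, and redo the rounds in $I$ with slices conditioned to contain $i$. The result has the correct distribution, and the reference verdicts do not depend on $x_i$.

Let $W^\circ=\sum_\nu w_\nu$ be the value of $W_k$ on the reference verdicts, with one term for each quorum $\nu=(N,c)$. Put
$$r_\nu=(1+\lambda_\nu)^{|I\cap[N]|},\qquad\Gamma=\sum_\nu\frac{w_\nu}{W^\circ}\,r_\nu\ \ge1.$$
The second stage multiplies $w_\nu$ by a factor in $[1/r_\nu,r_\nu]$. Thus $W_k\le\Gamma W^\circ$, and Jensen's inequality gives $W_k\ge\sum_\nu w_\nu/r_\nu\ge W^\circ/\Gamma$. If $h(w)$ is either $w/(1+w)$ or $1/(1+w)$, it follows that
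$$h(W^\circ)/\Gamma\le h(W_k)\le\Gamma\,h(W^\circ).$$

The set $I$ is independent of the reference verdicts, and $\mathbb E[r_\nu]=(1+\lambda_\nu m/n)^N\le e^{Bm/n}=e^{\varepsilon_1/2}$. Conditioned on those verdicts, therefore, $\mathbb E[\Gamma]\le e^{\varepsilon_1/2}$ and $\mathbb E[1/\Gamma]\ge e^{-\varepsilon_1/2}$. So on both $x$ and $x'$, the value $\mathbb E[h(W_k)]$ is within a factor $e^{\varepsilon_1/2}$ of the same number $\mathbb E[h(W^\circ)]$.

(b) Write $g=g(x,t)$. The verdicts are independent given the order, so Maclaurin's inequality yields
$$\mathbb E[b^{S_N}]\le(1-g+gb)^N\qquad\text{for all }b>0.\tag{3.1}$$
Taking $b=1+\lambda_{N,c}$ shows that each fraction in the sum defining $W_k$ has expectation at most 1. Hence $a(x,t)\le\mathbb E[W_k]\le k^2e^{-\ell}/\gamma$.

(c) By (3.1), the Chernoff bound $\Pr[S_N<p'N]\le e^{-N\,\mathrm{KL}(p'\|g)}$ applies. If $S_N\ge p'N$, then $(N,S_N)$ is a quorum, and Lemma 3.1 gives $W_N\ge1/\gamma$. In that case $Y\ge W_N/(1+W_N)$ has probability at most $\gamma$. ∎

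### 3.2. The Protocol

Let $\theta_0=2m_0/(\varepsilon n)$, and assume $\theta_0<1$. Here $m_0$ and $m$ may differ. The *Lazier-Fienberg Protocol* has three steps.

1. Run Fienberg on a random slice to obtain a proposal $t$.
2. With probability $\theta_0$, output $\perp$ and stop.
3. Run $\mathrm{Review}(x,t)$ with parameters $u$, $\varepsilon_1=\varepsilon/2$, $\gamma=\theta_0$ and $\ell=\ln(k^2/\delta)$. Output $t$ if it approves, and $\perp$ otherwise.

One record cannot much change the relative probability of a common proposal. It can create a rare proposal, but sound verifiers almost never approve one. Step 2 hides the resulting change in the probability of $\perp$.

**Theorem 3.3.** *For every $k$, the Lazier-Fienberg Protocol is $(\varepsilon,\delta)$-differentially private for all $(\theta_0,u)$-sound teams. Moreover, let*
$$v=u+\frac{4m\ln(k^2/\delta)}{\varepsilon n}.$$
*Suppose $v<p'<g(x,t)$ and $N$ is an integer with $\ln(k^2/\delta)/\mathrm{KL}(p'\|v)\le N\le k$. Given that Fienberg proposes $t$, the protocol outputs $t$ after at most $N$ verifications with probability at least*
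$$1-2\theta_0-e^{-N\,\mathrm{KL}(p'\|g(x,t))}.$$

*Proof. Privacy.* Fix adjacent $x,x'$. Write $f,a$ for $f(x,t),a(x,t)$, and $f',a'$ for the values at $x'$. Fienberg sees the changed position with probability $m_0/n$, so
$$\sum_t(f-f')_+\le m_0/n=\varepsilon\theta_0/2.\tag{3.2}$$
If $f'\ge\theta_0$, then (3.2) gives $f\le e^{\varepsilon/2}f'$. If $f'<\theta_0$, then soundness and Lemma 3.2(b) give $a'\le\delta/\theta_0$. In both cases, by Lemma 3.2(a),
$$fa\le e^{\varepsilon/2}fa'\le e^\varepsilon f'a'+e^{\varepsilon/2}(f-f')_+\,\delta/\theta_0.$$
The protocol outputs $t$ with probability $(1-\theta_0)fa$. By (3.2), the additive terms sum over $t$ to at most $e^{\varepsilon/2}\varepsilon\delta/2\le\delta$.

The output $\perp$ needs no additive term. Lemma 3.2(a) and (3.2) give
$$\Pr[\Pi(x)=\perp]=\theta_0+(1-\theta_0)\sum_tf\,(1-a)\le e^{\varepsilon/2}\big(\Pr[\Pi(x')=\perp]+\varepsilon\theta_0/2\big).$$
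This is at most $e^\varepsilon\Pr[\Pi(x')=\perp]$, because $\Pr[\Pi(x')=\perp]\ge\theta_0$.

*Utility.* Add the probability of stopping in step 2 to the failure probability in Lemma 3.2(c). ∎

The protocol is not told $p'$ or $N$, and the guarantee applies to all outcomes at once. Fienberg need not have a single favorite.

**Corollary 3.4.** *For all $p,\beta\in(0,1)$ there is $C$ with the following property. Let $m_0=m$, $\delta\le1/3$ and $\varepsilon K\ge C\ln(1/\delta)$. For some $k\le C\phi(\delta)$, the protocol with $u=\theta_0$ and $k$ picky verifiers or clones is $(\varepsilon,\delta)$-differentially private, and it outputs any $t$ having $g(x,t)\ge p$ with probability at least $(1-\beta)f(x,t)$. The same holds for $x\sim\mathcal D^n$, with $f(\mathcal D,t)$ and $g(\mathcal D,t)$ in place of $f(x,t)$ and $g(x,t)$.*

*Proof.* Let $\Lambda=\ln(1/\delta)\ge1$ and $L=\ln(\varepsilon K/\Lambda)\ge\ln C\ge1$. Take $k=\lceil A\phi(\delta)\rceil\le3A\Lambda$ for a constant $A\ge1$. Then $\ell\le A'\Lambda$ with $A'=3+2\ln(3A)$, and $v\le(2+4A')e^{-L}$.

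Choose $A$ so that $Ap/4\ge A'$ and $e^{-Ap/8}\le\beta/2$. Then, using (2.1), choose $C$ so large that $v<p/2$, $\mathrm{KL}(p/2\|v)\ge pL/4$ and $2\theta_0\le\beta/2$. Now $k\cdot\mathrm{KL}(p/2\|v)\ge Ap\Lambda/4\ge\ell$, and Theorem 3.3 with $p'=p/2$ and $N=k$ gives the first claim.

For $x\sim\mathcal D^n$, apply the first claim with $p/2$ and $\beta/2$. By Theorem 2.2, for large $C$ the event $g(x,t)<p/2$ has probability at most $\beta p/2\le\beta f(\mathcal D,t)/2$. ∎

**Examples.** Suppose Fienberg picks uniformly from a list of at most $L$ outcomes that look good on his slice. Suppose a verifier accepts anything on the list for her slice, and accepts any other outcome with probability at most $1/10$. Then $g\le Lf+1/10$, so we may take $u=L\theta_0+1/10$. Proposals accepted half the time can be published with $K=O((L+\log(1/\delta))/\varepsilon)$ and $O(\log(1/\delta))$ verifiers.

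Verification can also take less data than discovery. The proof of Theorem 3.3 is unchanged if slices carry their positions, so let record $i$ be a noisy value of a polynomial of degree less than $d$ at the $i$th of $n$ distinct public points of a finite field. Fienberg reads $4d$ records and returns the polynomial that fits at least $5/8$ of them, if there is one. It is necessarily unique. A verifier checks one record. If $g(x,t)>13/16$, then Markov's inequality gives $f(x,t)>1/2$, so the team is $(1/2,13/16)$-sound. A proposal that fits 90% of the data can therefore be published with $n=O((d+\log(1/\delta))/\varepsilon)$. The equal slices of [7] require $n=\Omega(d\log(1/\delta)/\varepsilon)$.

## 4. Laziest Fienberg?

We now consider all protocols. From here on $m_0=m$, and for lower bounds $\mathcal U=\mathcal T=\{0,1,2,\dots\}$. A protocol may read all of $x$ and call the team adaptively on any $m$-tuples, including tuples with repeated or invented records. We assume only that its number of calls has some finite bound $Q$.

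Fix $t$ and run the protocol on $x\sim\mathcal D^n$. Let $E$ be the event that some call to $\mathcal F$ returns $t$. Let $G$ be the event that the protocol outputs $t$, making at most $q$ calls after the first such call, if there is one. The protocol is *$(p,q,\beta)$-useful* for a team if
$$\Pr[G]\ge(1-\beta)\max\{f(\mathcal D,t),\Pr[E]\}\qquad\text{whenever } f(\mathcal D,t)\ge p\text{ and } g(\mathcal D,t)\ge p.$$
Here $0\le\beta<1$. For a protocol that has Fienberg make one proposal from a random slice, this says that the proposal $t$ is published within $q$ verifications with probability at least $1-\beta$. A protocol that makes at most $q$ calls in all, and outputs each such $t$ with probability at least $1-\beta$, also qualifies.

### 4.1. Hidden Types

Let $z$ be large. Draw a secret outcome $t^*\in[z^2]=\{1,\dots,z^2\}$ and, independently, disjoint secret sets $Z_0,Z_1,Z_2\subset[z^2]$ of size $z$, all uniformly. Records in $Z_b$ have *type* $b$, and all other records are *foreign*.

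In a *typed team*, $\mathcal F$ returns $t^*$ or $0$, and the verifiers are identical and reject everything but $t^*$. Whether $t^*$ is returned or accepted depends only on fresh coins, the types of the entries of the query, and which entries are equal.

For $\tau\in\{0,1,2\}^n$ we compare two runs of the protocol.

- In the *real run*, the $x_i$ are independent and uniform in $Z_{\tau_i}$.
- In the *ideal run*, $x$ is a uniform tuple of distinct elements of $[z^2]$. The record $x_i$ is treated as having type $\tau_i$, and all other records as foreign. Verifiers reject everything until $\mathcal F$ has returned $t^*$.

Let $P(\tau)$ be the probability that the ideal run *succeeds*, meaning that $\mathcal F$ returns $t^*$ and the protocol outputs it. In arguments about these runs, $o(1)$ refers to $z\to\infty$ with everything else fixed.

**Lemma 4.1.** *The two runs can be coupled so that, with probability $1-o(1)$, they coincide and do not output $t^*$ unless $\mathcal F$ has returned it. Suppose the protocol is $(\varepsilon,\delta)$-differentially private for the typed team, whatever the secrets. Then for $h\in\{P,1-P\}$ and $\tau,\tau'$ at Hamming distance $d$,*
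$$h(\tau)\le e^{\varepsilon d}h(\tau')+(e^{\varepsilon d}-1)\delta/\eta+o(1).\tag{4.1}$$

*Proof.* The real dataset has distinct entries except with probability at most $n^2/z$, and then it is uniform by symmetry. Given $x$, any other record is non-foreign with probability at most $3z/(z^2-n)$. The ideal run ignores the true types of these records and submits at most $Qm$ of them, so it submits a non-foreign one with probability $o(1)$.

Until $\mathcal F$ returns $t^*$, the view in the ideal run is independent of $t^*$. So the protocol asks a verifier about $t^*$, or outputs it, before that time with probability at most $(Q+1)/z^2$. Outside these events the two runs coincide.

For (4.1), couple the real datasets to agree wherever $\tau$ and $\tau'$ do, and apply group privacy for each value of the secrets. ∎

We will average (4.1) using $\mathbb E[e^{\varepsilon d}]=(1+\eta\alpha)^n\le e^{\eta\alpha n}$ for $d\sim\mathrm{Bin}(n,\alpha)$.

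### 4.2. Any Number of Fienbergs

**Theorem 4.2.** *Let $0<p<1$ and $H=\eta K\ln\frac1{1-p}$. If a protocol is $(\varepsilon,\delta)$-differentially private and $(p,q,\beta)$-useful for all picky teams, then for every $\sigma\in(0,1]$,*
$$\Big(1+\frac{pq}{1-\beta}\Big)\ln\frac1\sigma+\sigma H\ \ge\ \ln\frac{(1-\beta)p\eta}\delta.$$

*Proof.* Let $\mathcal F$ return $t^*$, and the verifiers accept it, exactly when the query has an entry of type 1. This team is picky. Define $\alpha$ by $1-(1-\alpha)^m=p$, so that $\eta\alpha n\le H$. Let each $\tau_i$ independently be 1 with probability $\alpha$, and 0 otherwise. The real dataset is then an i.i.d. sample from a distribution $\mathcal D$ with $f(\mathcal D,t^*)=g(\mathcal D,t^*)=p$. Hence, in the ideal run,
$$s:=\Pr[G\cap E]\ge(1-\beta)\max\{p,\Pr[E]\}-o(1).$$

We reveal the types only as they are needed. Nothing is revealed by a verifier call that comes before $E$ or concerns another outcome. Nothing is revealed by a query containing a record already known to have type 1. For any other call, reveal the types of its unexamined dataset records one at a time, stopping at the first of type 1. Call such a record a *discovery*.

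The first discovery occurs at the call that triggers $E$. Unexamined types remain independent with their original distribution, so each later call makes a discovery with conditional probability at most $p$. Let $J$ count the discoveries in the next $q$ calls, with $J=0$ if $E$ fails. Then $\mathbb E[J]\le pq\Pr[E]$, and on $G\cap E$ there are $1+J$ discoveries in all.

Now *thin* $\tau$ to $\tau^\sigma$ by keeping each 1 independently with probability $\sigma$ and changing the others to 0. If all the discoveries are kept, the ideal run with the same $x$, $t^*$ and coins is unchanged. Indeed, every positive answer retains a witness, and negative answers stay negative. By Jensen's inequality,
$$\mathbb E[P(\tau^\sigma)]\ge\mathbb E[\mathbf 1_{G\cap E}\,\sigma^{1+J}]\ge s\,\sigma^{1+\mathbb E[J]/s}\ge(1-\beta)p\,\sigma^{1+pq/(1-\beta)}-o(1).$$
On the other hand, $P(\mathbf 0)=0$ and $\tau^\sigma$ has $\mathrm{Bin}(n,\sigma\alpha)$ ones. So (4.1) gives $\mathbb E[P(\tau^\sigma)]\le e^{\sigma H}\delta/\eta+o(1)$. Let $z\to\infty$ and take logarithms. ∎

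To interpret the theorem, fix $p$ and $\beta$, and let $\delta\le\varepsilon^2$ be small enough that the right side is at least $\frac13\ln(1/\delta)$. The choice $\sigma=1$, which is a plain packing argument, gives $n=\Omega(m\log(1/\delta)/\varepsilon)$ regardless of $q$. The choice $\sigma=\ln(1/\delta)/(6H)$ gives $1+q=\Omega(\phi(\delta))$ in the range of Corollary 3.4. That corollary is thus optimal, up to constants, in both data and effort.

### 4.3. A Single Fienberg

**Theorem 4.3.** *Let $\rho=m/n$ and $0<\theta\le u<p<1$. Suppose a protocol calls $\mathcal F$ at most once, and is $(\varepsilon,\delta)$-differentially private and $(p,q,\beta)$-useful for all $(\theta,u)$-sound teams. Then:*

*(a) $q\cdot\mathrm{KL}(p\|u)\ge(1-\beta)\ln(\rho/\delta)-\ln2$;*

*(b) $\theta\ge\big((1-\beta)\rho-\delta\big)/(\eta+\rho)$;*

*(c) if $\eta n\ge1$, then $\beta\ge(1-e^{-\rho/\eta})/e-\delta/\eta$.*

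*Proof.* Call a query *full* if its $m$ entries are distinct and not foreign. In the team $T_w$, Fienberg returns $t^*$ exactly on full queries. The verifiers accept $t^*$ with probability $w$ on full queries and reject it otherwise. This team has $g\le f$, so it is sound. Its ideal success probability $s_w$ does not depend on $\tau$. For fixed $w>p$, usefulness on the uniform distribution over $Z_0$ gives
$$s_w\ge\Pr\nolimits_w[G\cap E]\ge1-\beta-o(1).$$
In any ideal run, the one query to $\mathcal F$ is chosen independently of $\tau$ and of the team. Let $\mathbf e_i$ be the type vector with a single 1, at a uniformly random position $i$, and zeros elsewhere. A full query contains $x_i$ with probability $\rho$.

(a) We may assume $\delta<\rho$. Modify $T_u$ so that Fienberg also requires an entry of type 1. This team is sound because $g\le u$. It has $P(\mathbf 0)=0$ and $\mathbb E[P(\mathbf e_i)]=\rho s_u$, so (4.1) gives $s_u\le\delta/\rho+o(1)$.

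For $T_w$, the event $G\cap E$ is determined by randomness that does not depend on $w$, together with the coins of the first $q$ verifications after Fienberg's answer. The data-processing inequality and the bound $\mathrm{KL}(a\|b)\ge a\ln(1/b)-\ln2$ give
$$q\cdot\mathrm{KL}(w\|u)\ge\Pr\nolimits_w[G\cap E]\,\ln(1/s_u)-\ln2.$$
Let $z\to\infty$, and then let $w\downarrow p$.

(b) Keep the verifiers of $T_1$. Let Fienberg return $t^*$ on full queries that have an entry of type 1, and with probability $\theta$ on all other queries. This team is sound because $f(x,t^*)\ge\theta$ for all $x$. We have $P(\mathbf 0)\le\theta$. The runs on $\mathbf 0$ and $\mathbf e_i$ differ only if Fienberg's coin fails and his query is full and contains $x_i$. Therefore
$$\mathbb E[P(\mathbf e_i)]=P(\mathbf 0)+(1-\theta)\rho s_1.$$
Now (4.1) gives $(1-\theta)\rho(1-\beta)\le\eta\theta+\delta$, which implies the claim.

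(c) Use the picky team that returns and accepts $t^*$ exactly on full queries with no entry of type 1. Then $1-P(\mathbf 0)=1-s_1\le\beta+o(1)$. Let each $\tau_i$ independently be 1 with probability $\alpha=1/(\eta n)$, and 0 otherwise. Then $\mathbb E[P(\tau)]\le(1-\alpha)^m\le e^{-\rho/\eta}$. Averaging (4.1) for $h=1-P$ gives $1-e^{-\rho/\eta}\le e(\beta+\delta/\eta)$. ∎

When $\beta\le1/2$ and $\delta\ll m/n\le\varepsilon$, parts (b) and (c) show that both uses of $\theta_0$ in Theorem 3.3 have the optimal order: as the soundness threshold, and as a probability of failure.

### 4.4. The Leading Constant

**Corollary 4.4.** *Let $n\to\infty$ with $\delta=n^{-\omega(1)}$, and let $\kappa=m\ln(1/\delta)/(\varepsilon n)$. Suppose $\kappa=o(p)$ and $p$ is bounded away from 1. In each of the following settings, the stated $q$ is necessary and sufficient up to a factor $1+o(1)$.*

*(a) The protocol calls $\mathcal F$ once, and is $(\varepsilon,\delta)$-differentially private and $(p,q,o(1))$-useful for all $(\theta_0,u)$-sound teams, where $u\ge\theta_0$ and $u/p$ is at most a constant less than 1:*
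$$q=\frac{\ln(1/\delta)}{\mathrm{KL}(p\|u+\kappa)}.$$

*(b) The protocol may call $\mathcal F$ any number of times, and is $(\varepsilon,\delta)$-differentially private and $(p,q,o(1))$-useful for all picky teams:*
$$q=\frac{\ln(1/\delta)}{p\ln(p/\kappa)}.$$

*(c) For constant $p>1/2$, the protocol has no verifiers, makes at most $q$ calls, is $(\varepsilon,\delta)$-differentially private for every $\mathcal F$, and outputs $t$ with probability $1-o(1)$ whenever $f(\mathcal D,t)\ge p$. The value of $q$ is as in (b).*

*Proof.* Write $\Lambda=\ln(1/\delta)$ and $D=\mathrm{KL}(p\|u+\kappa)$. For large $n$ the hypotheses give $p\varepsilon\ge1/n$ and $\ln(p/\kappa)\le\ln n=o(\Lambda)$.

When $p$ and $w/p$ are at most constants less than 1, (2.1) gives $\mathrm{KL}(p\|w)=\Theta(p\ln(p/w))$. The derivatives of $\mathrm{KL}(p\|w)$ in $\ln p$ and $\ln w$ are $p\ln\frac{p(1-w)}{w(1-p)}$ and $-\frac{p-w}{1-w}$. So changing either argument by a factor $1\pm\xi$, for small $\xi$, changes the divergence by a factor $1\pm O(\xi)$.

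If $u\ge\sqrt{p\kappa}$, then $\kappa=o(u)$. Otherwise $u+\kappa=o(p)$, and by (2.1) constant factors in the second argument are immaterial. In either case,
$$\mathrm{KL}(p\|u+5\kappa)\sim\mathrm{KL}(p\|\max\{u,\kappa\})\sim D.\tag{4.2}$$

*Sufficiency in (a).* Fix a small $\xi>0$. Let $p'=(1-2\xi)p$ and
$$N=\big\lceil\ln(n^2/\delta)/\mathrm{KL}(p'\|u+5\kappa)\big\rceil=(1+O(\xi)+o(1))\,\Lambda/D.$$
Then $pN\to\infty$ and $N=O(\Lambda/p)=o(n)$. Take any $k$ with $N\le k\le n$, so that $v\le u+5\kappa$ for large $n$. By Theorem 2.2, $g(x,t)\ge(1-\xi)p$ except with probability $n^{-\omega(1)}=o(p)$. On such datasets, the failure probability in Theorem 3.3 is at most $2\theta_0+e^{-\xi^2pN/2}=o(1)$. Now let $\xi\to0$ slowly.

*Sufficiency in (b) and (c).* For (b), take $u=\theta_0=o(\kappa)$, so that $D\sim p\ln(p/\kappa)$.

For (c), let $r\to\infty$ slowly, and define an analyst $\mathcal F^*$ who reads $rm$ records. He splits them into $r$ slices and runs $\mathcal F$ on each. He returns the first answer with probability $1/r$, and otherwise the most frequent answer. Then $f^*(\mathcal D,t)\to1$ when $f(\mathcal D,t)\ge p$, and $f^*\ge f/r$ on every dataset. With clones of $\mathcal F$ as verifiers, the team is $(\theta^*,r\theta^*)$-sound for $\theta^*=2rm/(\varepsilon n)$. If $r$ grows slowly enough, then $r\theta^*\le\kappa$ and $r=o(N)$. The argument for (a), with $u=r\theta^*$ and $k=N$, uses at most $r+N$ calls.

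*Necessity.* Theorem 4.2 applies in all three settings. With $\sigma=\xi\kappa/p$ we have $\sigma H=O(\xi\Lambda)$, and its right side is $(1-o(1))\Lambda$. Letting $\xi\to0$ slowly gives
$$q\ge(1-o(1))\frac{\Lambda}{p\ln(p/\kappa)}.$$
This settles (b) and (c) and, by (4.2), it settles (a) when $u\le\kappa$. When $u>\kappa$, use Theorem 4.3(a) and (4.2). ∎

## 5. Fienberg and Lenient Friends

Theorem 4.3(b) shows that one Fienberg is not enough if the verifiers may accept outcomes that he chooses with probability far below $m/(\varepsilon n)$. How many are needed then? The answer depends on $\theta$ just as the number of picky verifiers depends on $\delta$. Every team is $(0,u)$-sound, so the next theorem includes the case of no assumption at all.

**Theorem 5.1.** *Fix $0<u<p<1$ and $\beta\in(0,1)$. There is $C$ such that the following holds when $\delta\le\varepsilon^2/9$, $\varepsilon K\ge C\ln(1/\delta)$ and $0\le\theta\le\min\{u,\varepsilon/3\}$. Consider protocols that, for every $(\theta,u)$-sound team,*

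- *are $(\varepsilon,\delta)$-differentially private;*
- *output $t$ with probability at least $(1-\beta)f(\mathcal D,t)$ whenever $f(\mathcal D,t)\ge p$ and $g(\mathcal D,t)\ge p$; and*
- *call $\mathcal F$ at most $r$ times in expectation on every dataset.*

*The least possible $r$ is $\Theta(\phi(\max\{\theta,\delta\}))$, and this order is attained with $O(\log(1/\delta))$ verifications. The lower bound, for infinite $\mathcal U$ and $\mathcal T$, holds even if the second condition is required only for picky teams. All constants depend only on $u,p,\beta$.*

If $\theta\le\delta$, the upper bound is Corollary 3.4 with clones. Otherwise we let clones nominate an outcome under a much weaker privacy guarantee, and hide the excess leakage with a rarely held lottery. Put $\gamma=\beta/6$ and $R=\lceil8/(\gamma\varepsilon\theta)\rceil$. Fix equally spaced numbers $u<u'<p'<p''<p$, and let $k=\lceil A\ln(1/\delta)\rceil$ for a large constant $A$.

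1. With probability $\gamma$, output $\perp$ and stop.
2. With probability $1-1/R$, obtain a nominee from Corollary 3.4 with clones, using privacy parameters $(\varepsilon/4,R^{-3})$, agreement $p''$ and failure probability $\gamma$. Otherwise hold a *lottery*: run Fienberg on $R$ random slices, nominate each distinct answer with probability $1/R$, and nominate $\perp$ with the remaining probability.
3. If the nominee is $\perp$, output $\perp$. Otherwise have the $k$ verifiers review it with parameters $u$, $\gamma$, $\varepsilon_1=\varepsilon/2$ and $\ell=\ln(2k^2/(\gamma\delta))$. Output the nominee if it is approved, and $\perp$ if not.

*Proof of Theorem 5.1. Effort.* Since $\delta<\theta\le\varepsilon/3$, we have $\ln R=\Theta(\ln(1/\theta))=O(\ln(1/\delta))$. For large $C$, Corollary 3.4 therefore applies and makes $O(\phi(\theta))$ calls. The lottery adds at most one call in expectation.

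*Privacy.* Let $\pi$ be the distribution of the nominee on $x$, and let primes refer to an adjacent $x'$. For $t\in\mathcal T$,
$$\pi(t)=(1-1/R)\,\pi_1(t)+\mu(t),\qquad\mu(t)=R^{-2}\big(1-(1-f(x,t))^R\big)\le R^{-2},$$
where $\pi_1$ is the output distribution of the clone protocol.

Suppose $f(x',t)\ge\theta$. Then $(1-f(x',t))^R\le1/(1+R\theta)$, so
$$R^{-3}+R^{-2}\le\Big(1+\frac1R\Big)\Big(1+\frac1{R\theta}\Big)\mu'(t)\le e^{\varepsilon/4}\mu'(t).$$
Together with $\pi_1(t)\le e^{\varepsilon/4}\pi_1'(t)+R^{-3}$, this gives $\pi(t)\le e^{\varepsilon/4}\pi'(t)$. By Lemma 3.2(a), the output $t$ is at most $e^\varepsilon$ times as likely on $x$ as on $x'$.

Suppose instead that $f(x',t)<\theta$. Soundness and Lemma 3.2(a,b) give $a(x,t)\le e^{\varepsilon/2}\delta/2\le\delta$. So all such outputs together have probability at most $\delta$ on $x$.

Finally, let $h(t)=1-a(x',t)$ and $h(\perp)=1$. Privacy of the clone protocol gives $\mathbb E_\pi[h]\le e^{\varepsilon/4}\mathbb E_{\pi'}[h]+R^{-3}+1/R$. Hence
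$$\Pr[\Pi(x)=\perp]\le e^{3\varepsilon/4}\big(\Pr[\Pi(x')=\perp]+2/R\big)\le e^\varepsilon\Pr[\Pi(x')=\perp],$$
because $2/R\le\gamma\varepsilon/4$ and $\Pr[\Pi(x')=\perp]\ge\gamma$.

*Utility.* Choose $A$ so that $k\cdot\mathrm{KL}(p'\|u')\ge\ell$ and $e^{-k\,\mathrm{KL}(p'\|p'')}\le\gamma$. For large $C$ we have $v\le u'$, and Theorem 2.2 shows that $f(x,t)$ and $g(x,t)$ are both at least $p''$ except with probability $\gamma p$. On such datasets, Corollary 3.4 and Lemma 3.2(c) show that $t$ is output with probability at least
$$(1-\gamma)(1-1/R)(1-\gamma)(1-2\gamma)f(x,t)\ge(1-5\gamma)f(x,t).$$
Averaging over $x$ gives at least $(1-6\gamma)f(\mathcal D,t)$.

*Lower bound.* Let $\zeta=\max\{\theta,\delta\}$ and $s=(1-\beta)p$. Take the picky team, the random $\tau$, and $H$ from Theorem 4.2. The ideal run succeeds with probability at least $s-o(1)$. Its number $M$ of calls to $\mathcal F$ satisfies $\mathbb E[M]\le r+o(1)$, by Lemma 4.1 and $M\le Q$. In particular, $r\ge s$.

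Now define a *lenient* team. Fienberg returns $t^*$ on queries with an entry of type 1, and with probability $\theta$ on other queries. The verifiers accept $t^*$ on queries with an entry of type 1 or 2. This team is sound, since $f(x,t^*)\ge\theta$ for all $x$. Below, $P$ refers to this team.

Let $\sigma=\ln(1/\zeta)/(4H)$, which is at most $1/e\le1-\theta$ for large $C$. Form $\tau^\sigma$ by keeping each 1 with probability $\sigma$ and changing the others to 2. The lenient verifiers on $\tau^\sigma$ answer exactly as the picky ones did on $\tau$. Fienberg's answers are also the same if one witness of each positive answer is kept and his coin fails at each negative answer. Given the picky run, this has probability at least $\sigma^M$. By Jensen's inequality,
$$\mathbb E[P(\tau^\sigma)]\ge s\,\sigma^{r/s}-o(1).$$

On a type vector with no ones, each call to $\mathcal F$ returns $t^*$ with probability $\theta$, so $P\le r\theta+o(1)$. Changing the ones of $\tau^\sigma$ to zeros and averaging (4.1) gives
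$$\mathbb E[P(\tau^\sigma)]\le e^{\sigma H}(r\theta+\delta/\eta)+o(1).$$
We have $r\theta+\delta/\eta\le(r+1)\sqrt\zeta$. Letting $z\to\infty$, we obtain
$$\frac rs\ln\frac1\sigma+\ln\frac{r+1}s\ \ge\ \frac14\ln\frac1\zeta.$$
Since $r\ge s$ and $s$ is constant, the left side is $O\big(r\ln(\varepsilon K/\ln(1/\zeta))\big)$. Together with $r\ge s$, this gives $r=\Omega(\phi(\zeta))$. ∎

With $\theta=0$, the theorem says that unconstrained verifiers save at most a constant factor of Fienberg's own effort. The verifiers in the proof accept just one outcome, so limiting how many outcomes they accept is no substitute for soundness.

## 6. Conclusions

Pickiness can be replaced by a statistical soundness condition, and some such condition is needed if Fienberg is to be lazy. In the regime of Corollary 4.4, a private release costs as many verifications as a test of acceptance rate $p$ against $u+\kappa$ with false-positive probability $\delta$. More data make $\kappa$ smaller, and so save human effort.

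Several limitations remain. As in [7], Fienberg reads a slice rather than the whole dataset, and the members of the team must not confer. Soundness must hold on every dataset. We have not determined the leading constant when $\kappa$ is comparable to $p$, or when $p$ tends to 1. Finally, the protocol of Section 5 is cheap only in expectation, and we leave open the best worst-case number of calls.
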